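# Over-dispersion and the Probability of Delay: Comparison Theorems and a Closed-form Safety Rule under Taylor's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-dispersed arrivals are widely believed to need more servers than Poisson arrivals to meet a delay-probability target. We determine conditions under which this holds for stationary first-come-first-served queues with doubly stochastic Poisson arrivals. In heavy traffic, for Gaussian rate fluctuations with a non-atomic spectrum and any service distribution with finite mean, the probit of the no-delay probability is concave in the safety level. For targets below 1/2, adding an independent symmetric fluctuation cannot lower the leading safety coefficient, whatever its temporal correlation. Finite systems behave differently. With exponential service and a positively dependent arrival rate, the Erlang C formula is a lower bound. With hyperexponential service, we construct a system in which over-dispersion saves a server. Finally, for the Taylor's law model of Hong, Huang, Zhang, and Zhang with $0<\alpha<1$, a reflection principle gives a closed-form staffing rule that asymptotically meets its target for every finite-mean service distribution.

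## 1. Introduction

Call centers and other large service systems are commonly staffed so that at most a fraction $\varepsilon$ of customers wait. With Poisson arrivals of rate $\lambda$, this takes a safety level of order $\sqrt\lambda$ (Halfin and Whitt 1981). Observed arrival counts vary more than Poisson counts do. Hong et al. (2023) report that their variance grows like $\lambda^{1+\alpha}$, which is Taylor's law. They model the arrival rate by a generalized Cox–Ingersoll–Ross (CIR) process and recommend a safety level $\delta\lambda^{(1+\alpha)/2}$.

Their staffing formula comes from the infinite-server queue. For the finite-server queue, they assume that a limit exists and calibrate $\delta$ by simulation. Their starting point, that over-dispersion calls for more servers, rests on intuition. This leaves three questions.

1. *How does the finite-server coefficient $\delta$ depend on the target?*
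2. *Does more over-dispersion always require more servers?*
3. *Can a safe coefficient be written down without simulation?*

### 1.1. Main Contributions

Our first contribution is a concavity theorem for the heavy-traffic delay probability under Gaussian rate fluctuations with a non-atomic spectrum (Theorem 1). It yields a comparison theorem: for targets below $1/2$, adding an independent symmetric fluctuation cannot reduce the safety coefficient (Theorem 2). Service times need only a finite mean. The added fluctuation need not be Gaussian or positively correlated, and it may be a sinusoid.

Second, we show that the comparison depends on the service distribution in finite systems. With exponential service and a positively dependent arrival rate, the waiting time is stochastically larger than in the Erlang C model (Theorem 3). With hyperexponential service, CIR arrivals can need strictly fewer servers than Poisson arrivals of the same mean rate, even for a target below $1/2$ (Theorem 4).

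Third, we give a closed-form finite-server rule for the generalized CIR model with $0<\alpha<1$ (Theorem 5). It sets the service capacity at the normal $(1-\varepsilon/2)$-quantile of the arrival rate. The rule is asymptotically safe for every finite-mean service distribution and every speed of mean reversion. We also identify the worst-case limiting delay probability over this class.

### 1.2. Literature Review

*Many-server Limits.* The limiting delay probability under renewal arrivals is explicit for exponential service (Halfin and Whitt 1981) and deterministic service (Jelenković et al. 2004). For general service, Reed (2009) derived the convolution equation that we use. Aghajani and Ramanan (2020) proved steady-state convergence for renewal arrivals and smooth service distributions with more than three moments. Goldberg (2013) bounded the delay probability for large and small safety levels. Sun and Liu (2021) treated CIR arrivals with $\alpha=0$. These results do not cover our setting, so we prove the steady-state approximation we need as Proposition 1. Its proof borrows the monotone construction of Loynes (1962) and the filling scheme of Chacon and Ornstein (1960).

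*Comparison of Arrival Processes.* Ross (1978) conjectured, and Rolski (1981) proved, that a fluctuating arrival rate increases the mean wait at a single server. Subsequent work relies largely on convex and directionally convex orders; see Chang et al. (1991), Błaszczyszyn and Yogeshwaran (2009), and Leskelä (2022). Related conjectures fail for loss systems (Heyman 1982) and for the effect of modulation speed (Shmalo 2026). Increasing convex order of waiting times does not order delay probabilities. For these, Lee and Cohen (1983) proved convexity of the Erlang C formula, and Green et al. (1991) studied sinusoidal rates numerically, both with exponential service. We know of no earlier comparison of many-server delay probabilities under over-dispersion with general service times.

*Gaussian Methods.* Our concavity argument applies the inequality of Ehrhard (1983). Deducing concavity of a chance constraint from a convex event is an idea of Prékopa (1995). Theorem 5 involves the fluid queue with Ornstein–Uhlenbeck (OU) input, which Knessl and Morrison (1991) analyzed by spectral methods. Our proof instead uses a first-passage formula of the type of Durbin (1985).

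Section 2 gives the model, and Section 3 studies the limiting delay probability. Section 4 compares arrival processes, Section 5 presents the closed-form rule, and Section 6 concludes. All proofs are in the Supplemental Material.

## 2. Over-dispersed Arrivals and the Finite-server System

There are $n$ servers, a first-come-first-served (FCFS) queue, and no abandonment. Service times are i.i.d. and independent of the arrivals. Their distribution $F$ has $F(0)=0$ and mean $1/\mu<\infty$, and we write $\bar F=1-F$. Arrivals are doubly stochastic Poisson with intensity

$$X_\lambda(t)=\lambda+s_\lambda U_\lambda(t)\ge0,\qquad s_\lambda=\lambda^{(1+\alpha)/2},\qquad 0\le\alpha<1,$$

defined for all large $\lambda$.

**Assumption 1.** Each $U_\lambda$ is measurable, stationary, ergodic, and centered, and $\sup_\lambda\mathbb E U_\lambda(0)^2<\infty$. As $\lambda\to\infty$, its finite-dimensional distributions converge to those of a measurable stationary process $U$.

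**Assumption 2.** The process $U$ is Gaussian with continuous covariance, and its spectral measure $\nu$ has no atoms. Either $\alpha=0$ or $\nu\ne0$.

Under both assumptions, the arrival count in a fixed interval has variance of order $\lambda^{1+\alpha}$. Poisson arrivals correspond to $\alpha=0$ and $U_\lambda=0$.

**Example 1 (Generalized CIR Model).** Let $X_\lambda$ be the stationary solution of

$$dX_\lambda=\kappa(\lambda-X_\lambda)\,dt+\sigma\sqrt{\lambda^\alpha X_\lambda}\,dB. \tag{1}$$

Its marginal law is gamma with mean $\lambda$ and variance $v\lambda^{1+\alpha}$, where $v=\sigma^2/(2\kappa)$. Hong et al. (2023) prove that $U_\lambda$ converges weakly to the stationary OU process with covariance $ve^{-\kappa|t|}$. Both assumptions hold, and $\nu$ has density $\sigma^2/[2\pi(\kappa^2+\omega^2)]$.

For $n>\lambda/\mu$, the steady state is the increasing limit of systems started empty in the remote past. We use the following standard facts (Loynes 1962, Baccelli and Brémaud 2003). Steady-state waiting times are finite. Adding customers or removing servers advances no customer's start of service. The mean number of busy servers is $\lambda/\mu$.

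Let $Q_\lambda(t)$ be the steady-state number in system. The probability that an arriving customer waits is

$$p_\lambda(n)=\lambda^{-1}\,\mathbb E\big[X_\lambda(0)\,\mathbb I\{Q_\lambda(0)\ge n\}\big]. \tag{2}$$

The required staffing level is $n^*_\lambda(\varepsilon)=\min\{n>\lambda/\mu:p_\lambda(n)\le\varepsilon\}$. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$.

## 3. The Finite-server Delay Function

### 3.1. Definition and Concavity

Write

$$(F*x)(t)=\int_0^\infty x(t-s)\,dF(s),\qquad(\bar F*x)(t)=\int_0^\infty x(t-s)\bar F(s)\,ds.$$

The scaled infinite-server queue has the limit

$$N=\bar F*U+Z\,\mathbb I\{\alpha=0\},$$

where $Z$ is a centered stationary Gaussian process, independent of $U$, with covariance $\int_{|t|}^\infty\bar F(s)\,ds$. Let $\sigma_N^2=\mathrm{Var}[N(0)]$. The basic alpha safety rule of Hong et al. (2023) uses the coefficient $\sigma_Nz_\varepsilon$.

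For a path $x$, define

$$y_1=x,\qquad y_{k+1}=x+F*y_k^+,\qquad\mathcal Y(x)=\sup_k y_k(0). \tag{3}$$

The iterates increase to the minimal solution of Reed's equation $y=x+F*y^+$. We call

$$\Pi(\delta)=\mathbb P\big(\mathcal Y(N-\delta)>0\big),\qquad\delta>0,$$

the *delay function*.

**Theorem 1.** *Under Assumption 2, the function $h(\delta)=\Phi^{-1}(1-\Pi(\delta))$ is finite and concave on $(0,\infty)$. Moreover,*

$$h(\delta)\le\frac{\delta}{\sigma_N}\qquad\text{and}\qquad h(\delta')-h(\delta)\ge\frac{\delta'-\delta}{\sigma_N}\quad\text{for }\delta'>\delta>0.$$

It follows that for $0<\varepsilon<1/2$, the equation $\Pi(\delta)=\varepsilon$ has a unique root $\delta^*(\varepsilon)>0$. This root is a convex function of $z_\varepsilon$. Its excess over the infinite-server coefficient, $\delta^*(\varepsilon)-\sigma_Nz_\varepsilon$, is nonnegative and nonincreasing in $z_\varepsilon$. A correction calibrated at one target is therefore sufficient at every stricter target.

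### 3.2. Steady-state Approximation

**Proposition 1.** *Suppose Assumption 1 holds and $(n_\lambda-\lambda/\mu)/s_\lambda\to\delta>0$.*

*(i) We have $\liminf_{\lambda\to\infty}p_\lambda(n_\lambda)\ge\Pi(\delta)$.*

*(ii) If Assumption 2 also holds, then $p_\lambda(n_\lambda)\to\Pi(\delta)$. Consequently, for $0<\varepsilon<1/2$,*

$$n^*_\lambda(\varepsilon)=\lambda/\mu+\delta^*(\varepsilon)s_\lambda+o(s_\lambda).$$

Thus $\delta^*(\varepsilon)$ is the coefficient that the refined alpha safety rule estimates by simulation.

## 4. Comparison of Arrival Models

### 4.1. Heavy Traffic

**Theorem 2.** *Let $U$ satisfy Assumption 2, with delay function $\Pi$ and coefficient $\delta^*$. Consider a second family of systems with the same $\alpha$ and $F$. Suppose it satisfies Assumption 1 with limit $U+V$, where $V$ is measurable, stationary, independent of $U$, and equal in law to $-V$. Mark its quantities with a tilde.*

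*(i) If $(n_\lambda-\lambda/\mu)/s_\lambda\to\delta>0$, then*

$$\liminf_{\lambda\to\infty}\tilde p_\lambda(n_\lambda)\ge\min\{\Pi(\delta),1/2\}.$$

*(ii) For $0<\varepsilon<1/2$,*

$$\liminf_{\lambda\to\infty}\frac{\tilde n^*_\lambda(\varepsilon)-\lambda/\mu}{s_\lambda}\ge\delta^*(\varepsilon).$$

Taking $V$ Gaussian or sinusoidal gives the following consequences.

**Corollary 1.** *Fix $\alpha$, $F$, and $0<\varepsilon<1/2$.*

*(i) Among the limits allowed by Assumption 2, $\delta^*(\varepsilon)$ is nondecreasing in the spectral measure $\nu$.*

*(ii) In model (1), $\delta^*(\varepsilon)$ is nondecreasing in $\sigma$ and nonincreasing in $\kappa$. For $\alpha=0$, it is at least the Poisson coefficient.*

*(iii) The intensity $\lambda+b\sqrt\lambda\cos(\omega t+\Theta)$, with $\omega\neq0$ and $\Theta$ uniform on $[0,2\pi)$, requires at least the Poisson staffing level minus $o(\sqrt\lambda)$.*

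### 4.2. Finite Systems

We call an intensity $X$ *positively dependent* if $\mathrm{Cov}[X(0),g(X)]\ge0$ for every bounded, measurable, nondecreasing functional $g$ of $(X(t))_{t\le0}$.

Model (1) has this property. It is reversible, and its paths can be coupled monotonically in the initial value. Hence $\mathbb E[g(X)\mid X(0)]$ is nondecreasing in $X(0)$.

**Theorem 3.** *Let service times be exponential, and let $X$ be stationary, ergodic, and positively dependent, with mean $\lambda\in(0,n\mu)$. Let $W$ be the steady-state wait of an arriving customer, and let $C$ be the Erlang C delay probability for the same $n$, $\lambda$, and $\mu$. Then*

$$\mathbb P(W>w)\ge Ce^{-(n\mu-\lambda)w}\qquad\text{for all }w\ge0.$$

The comparison with Poisson arrivals does not extend to general service times.

**Theorem 4.** *Fix $\alpha\in[0,1)$. There are a two-phase hyperexponential distribution $F$ and positive parameters $\lambda,\kappa,\sigma$, with $2\kappa\lambda^{1-\alpha}\ge\sigma^2$ and $1<\lambda/\mu<2$, such that the two-server delay probabilities under model (1) and under Poisson arrivals of rate $\lambda$ satisfy*

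$$p^{\mathsf{CIR}}(2)<p^{\mathsf{Pois}}(2)<1/2.$$

*For a target strictly between these two probabilities, the over-dispersed system needs two servers and the Poisson system needs at least three.*

Table 1 summarizes the three settings.

**Table 1. Can Over-dispersion Reduce the Required Staffing Level?**

| System | Service times | Fluctuation | Answer |
|---|---|---|---|
| Heavy traffic, $\varepsilon<1/2$ | Any with finite mean | Independent and symmetric, added to a Poisson or Gaussian model | Not to leading order |
| Any size and target | Exponential | Positively dependent, versus Poisson | No |
| Two servers | Hyperexponential | CIR, versus Poisson | Yes, for some parameters |

## 5. A Closed-form Alpha Safety Rule

### 5.1. The Rule

Let $O$ be the stationary OU process with covariance $e^{-|t|}$, and define

$$H(\beta)=\mathbb P\Big(\sup_{t>0}\frac1t\int_0^tO(r)\,dr>\beta\Big).$$

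**Theorem 5.** *Consider model (1) with $0<\alpha<1$. For $\beta>0$, let $n_\lambda=\lceil(\lambda+\beta\sqrt v\,s_\lambda)/\mu\rceil$.*

*(i) For every $F$, $\kappa$, and $\sigma$, we have $\lim_{\lambda\to\infty}p_\lambda(n_\lambda)\le H(\beta)$.*

*(ii) For every fixed $F$ and $v$, this limit tends to $H(\beta)$ as $\kappa\to0$.*

*(iii) We have $\bar\Phi(\beta)\le H(\beta)\le2\bar\Phi(\beta)$.*

Parts (i) and (ii) identify $H$ as the exact worst case for a given variance of the arrival rate. Part (iii) is a reflection principle for the running average of the OU process. Taking $\beta=z_{\varepsilon/2}$ gives

$$n^*_{\mathsf{Safe}}=\Big\lceil\frac\lambda\mu+z_{\varepsilon/2}\,\frac{\sigma}{\mu\sqrt{2\kappa}}\,\lambda^{\frac{1+\alpha}2}\Big\rceil, \tag{4}$$

whose limiting delay probability is at most $\varepsilon$. The rule uses the service distribution only through its mean.

By Corollary 1(i), the guarantee also survives some misspecification. For $\varepsilon<1/2$, it holds under Assumptions 1 and 2 whenever $\nu$ is dominated by the spectral measure in Example 1.

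### 5.2. Numerical Illustration

Table 2 evaluates (4) at the parameters of Hong et al. (2023): $\alpha=0.5$, $\kappa=0.1$, $\sigma=0.5$, and $\mu=6$. The basic and refined levels are theirs. Formula (4) recovers most of the correction that they obtain by simulation. Its guarantee is asymptotic, and lower-order terms still matter at these sizes.

**Table 2. Staffing Levels for $\lambda=150,\ 600,\ 2400$.**

| Rule | $\varepsilon=0.05$ | $\varepsilon=0.15$ |
|---|---|---|
| Basic alpha | 38, 137, 504 | 34, 124, 466 |
| Formula (4) | 41, 145, 526 | 37, 133, 492 |
| Refined alpha (simulation) | 42, 147, 532 | 37, 134, 496 |

## 6. Conclusion

In heavy traffic, the demand paths that cause no delay form a convex set. This makes it possible to compare delay probabilities for general service times without computing them. The comparison can fail in a finite system. Under Taylor's law with a CIR intensity and $0<\alpha<1$, halving the target in a normal quantile gives an asymptotically safe finite-server rule.

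Two questions remain open. We do not know how far the symmetry of $V$ or the restriction $\varepsilon<1/2$ can be relaxed in Theorem 2. We also do not know whether Theorem 5(iii) holds for every centered stationary Gaussian process with unit variance. If it does, a safe rule would need no model of temporal correlation.

## References

Aghajani R, Ramanan K (2020) The limit of stationary distributions of many-server queues in the Halfin–Whitt regime. *Math. Oper. Res.* 45.

Baccelli F, Brémaud P (2003) *Elements of Queueing Theory*, 2nd ed. Springer.

Błaszczyszyn B, Yogeshwaran D (2009) Directionally convex ordering of random measures, shot noise fields, and some applications to wireless communications. *Adv. Appl. Probab.* 41.

Bogachev VI (1998) *Gaussian Measures*. American Mathematical Society.

Chacon RV, Ornstein DS (1960) A general ergodic theorem. *Illinois J. Math.* 4.

Chang CS, Chao X, Pinedo M (1991) Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture. *Adv. Appl. Probab.* 23.

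Cornfeld IP, Fomin SV, Sinai YG (1982) *Ergodic Theory*. Springer.

Durbin J (1985) The first-passage density of a continuous Gaussian process to a general boundary. *J. Appl. Probab.* 22.

Ehrhard A (1983) Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.

Goldberg DA (2013) On the steady-state probability of delay and large negative deviations for the GI/GI/n queue in the Halfin–Whitt regime. arXiv:1307.0241.

Green L, Kolesar P, Svoronos A (1991) Some effects of nonstationarity on multiserver Markovian queueing systems. *Oper. Res.* 39.

Halfin S, Whitt W (1981) Heavy-traffic limits for queues with many exponential servers. *Oper. Res.* 29.

Heyman DP (1982) On Ross's conjectures about queues with non-stationary Poisson arrivals. *J. Appl. Probab.* 19.

Hong LJ, Huang W, Zhang J, Zhang X (2023) Staffing under Taylor's law: A unifying framework for bridging square-root and linear safety rules. arXiv:2311.11279.

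Jelenković P, Mandelbaum A, Momčilović P (2004) Heavy traffic limits for queues with many deterministic servers. *Queueing Systems* 47.

Knessl C, Morrison JA (1991) Heavy-traffic analysis of a data-handling system with many sources. *SIAM J. Appl. Math.* 51.

Lee HL, Cohen MA (1983) A note on the convexity of performance measures of M/M/c queueing systems. *J. Appl. Probab.* 20.

Leskelä L (2022) Ross's second conjecture and supermodular stochastic ordering. *Queueing Systems* 100.

Loynes RM (1962) The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58.

Melamed B, Whitt W (1990) On arrivals that see time averages. *Oper. Res.* 38.

Prékopa A (1995) *Stochastic Programming*. Kluwer.

Reed J (2009) The G/GI/N queue in the Halfin–Whitt regime. *Ann. Appl. Probab.* 19.

Rolski T (1981) Queues with non-stationary input stream: Ross's conjecture. *Adv. Appl. Probab.* 13.

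Ross SM (1978) Average delay in queues with non-stationary Poisson arrivals. *J. Appl. Probab.* 15.

Shmalo Y (2026) Finite-state counterexamples to Ross's second queueing conjecture. arXiv:2609.25084.

Sun X, Liu Y (2021) Staffing many-server queues with autoregressive inputs. *Naval Res. Logist.* 68.

---

# Supplemental Material

## EC.1. Technical Lemmas

Let $0=T_0<T_1<\cdots$ be an independent random walk with step distribution $F$, and let $\mathbb E_T$ average over this walk only. Define the probability measure

$$m=\sum_{j\ge0}2^{-j-1}\,\mathrm{Law}(-T_j).$$

We take measurable versions of all processes. Restricted to $(-\infty,0]$, $N$ is then a random element of $L^2(m)$, and it is Gaussian under Assumption 2.

Under Assumption 2, the spectral measure of $N$ has no atoms, because $\nu$ has none and the covariance of $Z$ tends to zero. Also $\sigma_N>0$, because the Fourier transform of $\bar F$ has at most countably many zeros.

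We use three classical results. In the first two, $\gamma$ is a centered Gaussian measure on a separable Hilbert space, and $A$ is a closed convex set with $\gamma(A)<1$.

- **Ehrhard's inequality** (Bogachev 1998, Section 4.2), applied to translates. The map $x\mapsto\Phi^{-1}(\gamma(A-x))\in[-\infty,\infty)$ is concave.
- **Gaussian isoperimetry** (Bogachev 1998, Section 4.3). If $\mathcal B$ is the unit ball of the Cameron–Martin space, then $\Phi^{-1}(\gamma(A+r\mathcal B))\ge\Phi^{-1}(\gamma(A))+r$ for $r>0$.
- **Ergodicity** (Cornfeld et al. 1982, Chapter 14). A stationary Gaussian process with a non-atomic spectral measure is weakly mixing. In particular, each shift by $s>0$ is ergodic.

**Lemma EC.1.** *The set $\mathcal K=\{x\in L^2(m):\mathcal Y(x)\le0\}$ is closed and convex. The functional $\mathcal Y$ is nondecreasing, and $\mathcal Y(x+c)\ge\mathcal Y(x)+c$ for constants $c\ge0$.*

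*Proof.* By induction in (3), each $y_k$ is convex and nondecreasing in $x$, and it increases by at least $c$ when $c$ is added to $x$. For two inputs, the same induction gives

$$|y_k(0)-y_k'(0)|\le\sum_{j<k}\mathbb E_T|x-x'|(-T_j)\le2^k\|x-x'\|_{L^2(m)}.$$

Hence $\mathcal Y$ is a supremum of continuous convex functionals. ∎

Let $Y_k$ denote the iterates (3) for $x=N-\delta$, and let $Y=\sup_kY_k$, with the value $+\infty$ allowed. These processes are jointly stationary. We omit the time argument when it is zero, and we write $y^-=\max\{-y,0\}$.

**Lemma EC.2.** *Under Assumption 2, for $\delta>0$, we have $\mathbb EY_k^-\downarrow\mathbb EY^-=\delta$.*

*Proof.* Put $\Delta_0=Y_1^+$ and $\Delta_k=Y_{k+1}^+-Y_k^+\ge0$ for $k\ge1$. Taking expectations in (3) gives

$$\mathbb EY_{k+1}^-=\delta+\mathbb E\Delta_k.$$

By dominated convergence, $\mathbb EY_k^-\downarrow\mathbb EY^-\ge\delta$. Thus $\mathbb P(Y<0)>0$, and it remains to prove that $\mathbb E\Delta_k\to0$.

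We have $\Delta_k\le\mathbb I\{Y>0\}\,(F*\Delta_{k-1})$. Iterating and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\Delta_k\le\|\Delta_0\|_2\;\mathbb P\big(Y(-T_j)>0\text{ for all }j<k\big)^{1/2}. \tag{EC.1}$$

Let $\psi(t)=\mathbb E_T\,\mathbb I\{Y(t-T_j)>0\text{ for all }j\ge0\}$. Then $\psi\le F*\psi$. The two sides have equal means, so they agree almost surely. Therefore

$$\mathbb E\big[(\psi(0)-\psi(-T_1))^2\big]=2\,\mathbb E\psi^2-2\,\mathbb E[\psi\,(F*\psi)]=0.$$

It follows that $\psi(0)=\psi(-s)$ almost surely for some $s>0$. By ergodicity, $\psi(0)$ is constant. It vanishes on $\{Y<0\}$, so it is zero. The probability in (EC.1) thus tends to zero. ∎

## EC.2. Proof of Theorem 1

For $x\in L^2(m)$, define

$$\mathcal H(x)=\Phi^{-1}\big(\mathbb P(N+x\in\mathcal K)\big).$$

Since $\mathcal Y(N+x)\ge N(0)+x(0)$, we have $\mathcal H(x)\le-x(0)/\sigma_N<\infty$. By Lemma EC.1 and Ehrhard's inequality, $\mathcal H$ is concave.

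Now $h(\delta)=\mathcal H(-\delta)$, so $h$ is concave and $h(\delta)\le\delta/\sigma_N$. Lemma EC.2 shows that $h(\delta)>-\infty$ for $\delta>0$.

Every element of $\mathcal B$ has the form $t\mapsto\mathbb E[N(t)\xi]$ with $\mathbb E\xi^2\le1$, and so it is bounded by $\sigma_N$. Because $\mathcal Y$ is nondecreasing,

$$\mathcal K+\delta+r\mathcal B\subset\mathcal K+\delta+r\sigma_N.$$

Isoperimetry gives $h(\delta+r\sigma_N)\ge h(\delta)+r$. ∎

## EC.3. Proof of Proposition 1

Let customer $i$ have arrival time $\tau_i$, service start $b_i$, and service time $S_i$. Define

$$N_\lambda(t)=\sum_i\mathbb I\{\tau_i\le t<\tau_i+S_i\},\qquad\xi_\lambda=\frac{N_\lambda-n_\lambda}{s_\lambda},\qquad Y_\lambda=\frac{Q_\lambda-n_\lambda}{s_\lambda}.$$

Let $Y_{\lambda,k}$ be the iterates (3) for $x=\xi_\lambda$. Since $X_\lambda(0)/\lambda\to1$ in $L^2$, Equation (2) gives

$$p_\lambda(n_\lambda)=\mathbb P(Y_\lambda\ge0)+o(1).$$

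*Step 1: Convergence of the iterates.* Suppose stationary processes $\zeta_\lambda$ converge in finite-dimensional distributions and are bounded in $L^2$. Then their convolutions with a fixed probability measure converge jointly with them. To see this, replace the measure by the empirical measure of $\ell$ independent samples. The $L^2$ error is at most $\sup_\lambda\|\zeta_\lambda(0)\|_2/\sqrt\ell$, for the limit as well. Given the samples, the approximation involves only finitely many times.

Applied to the density $\mu\bar F$, this shows that $\bar F*U_\lambda$ converges to $\bar F*U$.

Given $X_\lambda$, the values of $N_\lambda$ at finitely many times are sums of independent Poisson counts over finitely many cells of the (arrival time, service time) plane. Each cell mean, divided by $\lambda$, converges in probability to a constant. The conditional central limit theorem shows that $\lambda^{-1/2}(N_\lambda-\bar F*X_\lambda)$ converges jointly to $Z$, independent of $U$.

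Hence $\xi_\lambda$ converges to $N-\delta$ in finite-dimensional distributions, and it is bounded in $L^2$. We also have $\|Y_{\lambda,k}\|_2\le k\|\xi_\lambda\|_2$. Induction on $k$, carrying joint convergence with $\xi_\lambda$, gives $Y_{\lambda,k}\Rightarrow Y_k$ and $\mathbb EY_{\lambda,k}^-\to\mathbb EY_k^-$.

*Step 2: The iterates are asymptotic lower bounds.* We have $Q_\lambda(0)=N_\lambda(0)+D$, where

$$D=\sum_i\mathbb I\{\tau_i+S_i\le0<b_i+S_i\}.$$

Under FCFS, $b_i$ is determined by the arrival process and $(S_j)_{j<i}$. Given these, the $i$th indicator has mean $\int\mathbb I\{\tau_i\le-s<b_i\}\,dF(s)$. The conditional means sum to

$$J=s_\lambda(F*Y_\lambda^+)(0).$$

Restrict both sums to arrivals in $[-t,0]$, and stop when the conditional means first sum to at least $K$. The difference of the stopped sums is a martingale with variance at most $K+1$. Letting $t\to\infty$ yields

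$$\mathbb E(J\wedge K-D)^+\le\sqrt{K+1}.$$

Put $e_{\lambda,k}=\mathbb E(Y_{\lambda,k}-Y_\lambda)^+$, so that $e_{\lambda,1}=0$. With $G=(F*Y_{\lambda,k}^+)(0)$, we have $Y_{\lambda,k+1}-Y_\lambda=G-D/s_\lambda$ and

$$\Big(G-\frac D{s_\lambda}\Big)^+\le\Big(G-\frac J{s_\lambda}\Big)^++\Big(G-\frac K{s_\lambda}\Big)^++\frac{(J\wedge K-D)^+}{s_\lambda}.$$

Taking expectations with $K=s_\lambda^{3/2}$ gives

$$e_{\lambda,k+1}\le e_{\lambda,k}+\frac{k^2\|\xi_\lambda\|_2^2}{\sqrt{s_\lambda}}+\frac{\sqrt{s_\lambda^{3/2}+1}}{s_\lambda}.$$

Thus $e_{\lambda,k}\to0$ for each $k$. For $\eta>0$,

$$\mathbb P(Y_\lambda>0)\ge\mathbb P(Y_{\lambda,k}>\eta)-e_{\lambda,k}/\eta.$$

Let $\lambda\to\infty$, then $\eta\downarrow0$ and $k\to\infty$. This proves part (i).

*Step 3: The upper bound.* The mean number of idle servers is $n_\lambda-\lambda/\mu$, so $\mathbb EY_\lambda^-\to\delta$. Therefore

$$\mathbb E|Y_\lambda^--Y_{\lambda,k}^-|\le2e_{\lambda,k}+\mathbb EY_{\lambda,k}^--\mathbb EY_\lambda^-\longrightarrow\mathbb EY_k^--\delta.$$

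Under Assumption 2, the right side tends to zero as $k\to\infty$, by Lemma EC.2. Hence $Y_\lambda^-\Rightarrow Y^-$. The portmanteau theorem and Lemma EC.1 give

$$\limsup_{\lambda\to\infty}\mathbb P(Y_\lambda\ge0)\le\mathbb P(Y\ge0)\le\Pi(\delta')\qquad\text{for }0<\delta'<\delta.$$

By Theorem 1, $\Pi$ is continuous, so $p_\lambda(n_\lambda)\to\Pi(\delta)$. The formula for $n^*_\lambda$ follows because $p_\lambda(n)$ is nonincreasing in $n$ and $\Pi$ is strictly decreasing. ∎

## EC.4. Proof of Theorem 2

The process $R=\bar F*V$ is a symmetric random element of $L^2(m)$, independent of $N$. The second family has infinite-server limit $N+R$. Conditioning on $R$ and using symmetry,

$$1-\tilde\Pi(\delta)=\tfrac12\,\mathbb E\big[\Phi(\mathcal H(R-\delta))+\Phi(\mathcal H(-R-\delta))\big].$$

Put $c=\max\{h(\delta),0\}$. By concavity of $\mathcal H$,

$$\mathcal H(R-\delta)+\mathcal H(-R-\delta)\le2c.$$

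For $c\ge0$, the function $d\mapsto\Phi(c+d)+\Phi(c-d)$ is nonincreasing on $[0,\infty)$. Consequently $a+b\le2c$ implies $\Phi(a)+\Phi(b)\le2\Phi(c)$, including when $a$ or $b$ is $-\infty$.

We conclude that $1-\tilde\Pi(\delta)\le\Phi(c)$, that is, $\tilde\Pi(\delta)\ge\min\{\Pi(\delta),1/2\}$. Proposition 1(i) now gives part (i).

If $0<\delta<\delta^*(\varepsilon)$, this lower bound exceeds $\varepsilon$. Hence $\lceil\lambda/\mu+\delta s_\lambda\rceil$ servers are insufficient for all large $\lambda$, which proves part (ii). ∎

## EC.5. Proof of Theorem 3

Put $a=\lambda/\mu$. Let $\mathbb P^0$ describe the state seen by an arrival, so that

$$\mathbb P^0(Q\ge k)=\lambda^{-1}\,\mathbb E\big[X(0)\,\mathbb P(Q(0)\ge k\mid X)\big].$$

The conditional probability is nondecreasing in $X$, since raising the intensity adds customers. The covariance comparison of Melamed and Whitt (1990) therefore gives

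$$\mathbb P^0(Q\ge k)\ge\mathbb P(Q\ge k). \tag{EC.2}$$

Equating the rates of up-crossings and down-crossings gives

$$a\,\mathbb P^0(Q=k)=\min\{k+1,n\}\,\mathbb P(Q=k+1). \tag{EC.3}$$

Let $G_k=\mathbb E(k-Q)^+$, so that $G_0=0$, $G_n=n-a$, and $\mathbb P(Q<k)=G_k-G_{k-1}$. For $1\le k<n$, Equations (EC.2) and (EC.3) imply

$$k(G_{k+1}-G_k)-G_k=\mathbb E[Q;Q\le k]=a\,\mathbb P^0(Q<k)\le a(G_k-G_{k-1}).$$

We must have $G_1>0$, since otherwise this inequality would force $G_n=0$. The ratios $r_k=G_{k-1}/G_k\in[0,1]$ then satisfy

$$r_1=0,\qquad r_{k+1}\ge\frac{k}{k+1+a-ar_k}.$$

The right side increases in $r_k$, and equality holds for Poisson arrivals. By induction, $r_n$ is at least its Poisson value. Since $\mathbb P(Q<n)=(n-a)(1-r_n)$, we obtain $\mathbb P(Q\ge n)\ge C$.

For $k\ge n$, Equations (EC.2) and (EC.3) give $\mathbb P(Q\ge k+1)\ge(a/n)\,\mathbb P(Q\ge k)$. Hence

$$\mathbb P^0(Q\ge n+j)\ge C(a/n)^j\qquad\text{for all }j\ge0,$$

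with equality for Poisson arrivals. A customer who finds $n+j$ others waits for $j+1$ independent exponential times of rate $n\mu$. Its wait therefore stochastically dominates the Erlang C waiting time. ∎

## EC.6. Proof of Theorem 4

Set $\theta=1/10$ and $L\ge2$. Short jobs are exponential with mean $1$, and long jobs are exponential with mean $L$. They occur in the ratio $1:\theta/L$. If short jobs arrive at rate $r$, the total rate is $\lambda=r(1+\theta/L)$ and the load is $a=r(1+\theta)$.

Let $C_L(r)$ be the two-server delay probability under Poisson arrivals, set equal to $1$ when $a\ge2$.

*Step 1: An identity.* Let $\pi_0$ be the probability of an empty system. Let $\pi_s$ and $\pi_\ell$ be the probabilities that exactly one job is present and that it is short or long, respectively. Balance at the empty state and the mean number of idle servers give

$$\lambda\pi_0=\pi_s+\pi_\ell/L,\qquad2\pi_0+\pi_s+\pi_\ell=2-a.$$

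Therefore

$$C_L(r)=a-1+\frac{2-a-(1-1/L)\pi_\ell}{2+\lambda}. \tag{EC.4}$$

*Step 2: A concave kink as $L\to\infty$.* Let $1/2\le r<1$. Long jobs enter an empty system at rate $\pi_0r\theta/L$. The time until such a job leaves or another long job arrives has mean $L/(1+r\theta)$, and it is independent of the short jobs. During that time, the short jobs form an M/M/1 queue started empty, which is empty with probability at least $1-r$. Thus

$$\pi_\ell\ge\pi_0\,\frac{r\theta(1-r)}{1+r\theta}.$$

Together with $(2+\lambda)\pi_0+\pi_\ell\ge2-a$, this gives $\pi_\ell\ge c_0(1-r)$ for an absolute constant $c_0>0$.

Now let $r=1$. Let $e(t)$ be the probability that a critical M/M/1 queue started empty is empty at time $t$, so that $e(t)\to0$. When a long job has been in service for time $t$, the other server is idle with probability at most $e(t)$. Hence

$$\pi_\ell\le\frac\theta L\int_0^\infty e^{-t/L}e(t)\,dt\longrightarrow0\qquad\text{as }L\to\infty.$$

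Without the term in $\pi_\ell$, the right side of (EC.4) converges to a smooth function of $r$ that equals $0.4$ at $r=1$. Put $\varphi(r)=rC_L(r)$. The bounds above, with $\pi_\ell\ge0$ at $r=1+d$, give

$$\limsup_{L\to\infty}\big[\varphi(1-d)+\varphi(1+d)-2\varphi(1)\big]\le-c_1d+O(d^2),\qquad c_1>0.$$

Fix a small $d$ and then a large $L$ such that this second difference is negative. We may also require $1<a<2$ and $C_L<1/2$ throughout $[1-d,1+d]$.

The function $C_L$ is continuous. Indeed, couple the systems with rates $r<r'$ by superposition. Their numbers of idle servers satisfy $I'\le I$, so $\mathbb P(I\ne I')\le\mathbb E[I-I']\le(1+\theta)(r'-r)$.

For small $c_2>0$, the function $\varphi(r)+c_2r^2$ minus its chord over $[1-d,1+d]$ has an interior maximum, at $r_0$ say. Thus, for some constant $b$,

$$\varphi(r)\le\varphi(r_0)+b(r-r_0)-c_2(r-r_0)^2\qquad\text{on }[1-d,1+d]. \tag{EC.5}$$

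*Step 3: Slow CIR fluctuations.* Choose model (1) so that $R=X/(1+\theta/L)$ has mean $r_0$ and a small variance $\eta$. This fixes $\sigma^2/\kappa$ and ensures $2\kappa\lambda^{1-\alpha}\ge\sigma^2$. Varying $\kappa$ then only rescales time.

Let $I$ be the steady-state number of idle servers at time zero. Let $I_t\ge I$ be that number in the system started empty at time $-t$. As $\kappa\to0$, the intensity freezes on $[-t,0]$. A Poisson system with rate $r$, started empty, has long-run mean idle number $(2-(1+\theta)r)^+$. Taking $\kappa\to0$ and then $t\to\infty$ therefore gives

$$\mathbb E[R(0);I_t=0]\longrightarrow\mathbb E\varphi(R(0)),$$

$$\mathbb P(I_t\ne I)\le\mathbb EI_t-\big(2-(1+\theta)r_0\big)\longrightarrow\mathbb E\big((1+\theta)R(0)-2\big)^+.$$

By (2) and the Cauchy–Schwarz inequality,

$$\limsup_{\kappa\to0}r_0\,p^{\mathsf{CIR}}(2)\le\mathbb E\varphi(R(0))+\|R(0)\|_2\sqrt{\mathbb E\big((1+\theta)R(0)-2\big)^+}.$$

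The gamma variable $R(0)$ has exponentially small mass and second moment outside $[1-d,1+d]$, as functions of $1/\eta$. By (EC.5), the right side is at most $\varphi(r_0)-c_2\eta+o(\eta)$. Taking $\eta$ small and then $\kappa$ small yields

$$p^{\mathsf{CIR}}(2)<C_L(r_0)<1/2.\qquad∎$$

## EC.7. Proof of Theorem 5

Put $\delta=\beta\sqrt v/\mu$. By Proposition 1, the limit in the theorem is $\Pi(\delta)$. We may write $U(-t)=\sqrt v\,O(\kappa t)$. Define

$$\Gamma(t)=\int_0^t(U(r)-\mu\delta)\,dr.$$

Since $\alpha>0$, Fubini's theorem gives $N-\delta=\Gamma-F*\Gamma$.

### EC.7.1. Parts (i) and (ii)

The event that $\Gamma(t)\ge0$ for all $t\le0$ has probability $1-H(\beta)$. On this event, induction in (3) gives $Y_k\le\Gamma$ on $(-\infty,0]$. Hence $\mathcal Y(N-\delta)\le\Gamma(0)=0$, which proves (i).

Conversely, $Y_{k+1}\ge\Gamma-F*\Gamma+F*Y_k$. Iterating gives

$$Y_k(0)\ge\mathbb E_T\int_{-T_k}^0U(r)\,dr-k\delta.$$

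Fix $t>0$ and take $k=\lceil\mu t/\kappa\rceil$. As $\kappa\to0$, the law of large numbers gives $\mathbb E|\kappa T_k-t|\to0$. Thus

$$\frac{\mu Y_k(0)}{k\sqrt v}\ge\frac{\mu}{k\kappa}\,\mathbb E_T\int_0^{\kappa T_k}O(r)\,dr-\beta\longrightarrow\frac1t\int_0^tO(r)\,dr-\beta\quad\text{in }L^1.$$

Apply this to finitely many rational times, and then exhaust the positive rationals. We obtain $\liminf_{\kappa\to0}\Pi(\delta)\ge H(\beta)$, which proves (ii).

### EC.7.2. Part (iii): The Reflection Principle

Let $A_t=t^{-1}\int_0^tO(r)\,dr$ and $A_0=O(0)$. The lower bound follows from continuity at zero. For the upper bound, define

$$P_\pm(\beta)=\mathbb P\big(\pm(O(0)-\beta)>0\text{ and }A_t=\beta\text{ for some }t>0\big).$$

Then $H(\beta)\le\bar\Phi(\beta)+P_-(\beta)$ and $P_+(\beta)\le\bar\Phi(\beta)$. Since $H$ is monotone and $\bar\Phi$ is continuous, it suffices to prove $P_-(\beta)\le P_+(\beta)$ for almost every $\beta>0$.

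*Step 1: A first-passage formula.* Let $\mathcal E_t$ be the set of continuous functions $f$ on $[0,t]$ such that

$$f(0)>0>f(t),\qquad\int_0^tf=0,\qquad\int_0^rf>0\ \text{ for }0<r<t.$$

The path $A$ is continuously differentiable on $(0,\infty)$, with $A_t'=(O(t)-A_t)/t$. The condition $\pm(O-A_t)\in\mathcal E_t$ says that $t$ is the first time at which $A$ reaches the level $A_t$, from above or below respectively, and that $A_t'\neq0$.

Apply the area formula

$$\int\sum_{t:A_t=\beta}g(t)\,d\beta=\int_0^\infty g(t)\,|A_t'|\,dt$$

with $g$ equal to the indicator of this condition times an arbitrary nonnegative function of $A_t$. Take expectations, and let $q_t$ be the density of $A_t$. For almost every $\beta$,

$$P_\pm(\beta)=\int_0^\infty\frac{q_t(\beta)}t\,\mathbb E\big[\,|O(t)-\beta|;\ \pm(O-\beta)\in\mathcal E_t\ \big|\ A_t=\beta\big]\,dt. \tag{EC.6}$$

*Step 2: The conditional law.* Fix $t$. Put $c(r)=\mathrm{Cov}[O(r),A_t]/\mathrm{Var}[A_t]$ and $f(r)=O(r)-c(r)A_t$ for $0\le r\le t$. The process $f$ is centered Gaussian, is independent of $A_t$, and has integral zero. Given $A_t=\beta$, the process $O-\beta$ has the law of $f-\beta(1-c)$.

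Direct integration gives

$$\mathrm{Cov}\Big[O(r),\ \tfrac12\Big(O(0)+O(t)+\int_0^tO\Big)\Big]=1\qquad\text{for }0\le r\le t.$$

It follows that $\mathrm{Cov}[f(r),\tfrac12(f(0)+f(t))]=1-c(r)$. By the Cameron–Martin formula, the conditional law of $O-\beta$ has density proportional to

$$\exp\{-\beta(f(0)+f(t))/2\}$$

with respect to the law of $f$.

*Step 3: Reflection.* Write $u=f(0)$ and $w=-f(t)$. Since $f$ and $-f$ have the same law, Equation (EC.6) becomes

$$P_\pm(\beta)=\int_0^\infty k_t(\beta)\,\mathbb E\big[w\,e^{\pm\beta(w-u)/2};\ f\in\mathcal E_t\big]\,dt,$$

with the same factor $k_t(\beta)>0$ for both signs.

The map $f\mapsto-f(t-\cdot)$ preserves the law of $f$, preserves $\mathcal E_t$, and exchanges $u$ and $w$. Averaging over this map gives

$$P_+(\beta)-P_-(\beta)=\int_0^\infty k_t(\beta)\,\mathbb E\Big[(w-u)\sinh\frac{\beta(w-u)}2;\ f\in\mathcal E_t\Big]\,dt\ge0.$$

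Hence $H(\beta)\le2\bar\Phi(\beta)$. ∎
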